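# Client-Specific Adaptive Learning Rates Without Bounded Gradients: Upper and Lower Bounds for FedLALR on Non-IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FedLALR, every client runs AMSGrad with its own coordinate-wise learning rates. Its known linear speedup guarantee needs uniformly bounded stochastic gradients and deteriorates polynomially as the stability constant $\epsilon$ decreases. We prove a convergence theorem for the same algorithm that applies to all smooth client losses that are bounded below, with noise of finite variance. With $N$ clients, $K$ local steps and $T$ rounds, we also determine the worst-case rate under bounded gradients in two regimes. It is $\Theta((NKT)^{-1/2}+T^{-2/3})$ for fixed $\epsilon$, and $\Theta(T^{-1/2})$ for $\epsilon\le T^{-1/2}$. A server learning rate improves the first rate to $O((NKT)^{-1/2}+T^{-1})$. For a suitable second-moment decay, the fixed-$\epsilon$ rates hold for the squared expected gradient norm with neither bounded gradients nor bounded heterogeneity.

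## I. Introduction

Federated learning trains one model on data held by many clients. Communication is expensive, so clients take several local steps between synchronizations [8]. When their data differ, it is natural to let each client adapt its own learning rates.

Sun et al. [1] proposed FedLALR for this purpose. Their main theorem assumes $\|g\|_\infty\le G_\infty$ for every stochastic gradient, which excludes quadratic losses and Gaussian noise. With their step size it gives the rate $O((NKT)^{-1/2}+NK^3/T)$, so linear speedup starts at $T\asymp N^3K^7$. The bound contains $\epsilon^{-2}$ in its leading noise term and $\epsilon^{-6}$ elsewhere.

The difficulty is that a client's learning rate is correlated with its data and its noise. Through momentum, each gradient is also multiplied by later learning rates. We treat all these rates as dependent weights lying below the last synchronized rate. The errors they cause are charged to the decrease of the synchronized rate, which telescopes.

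Our contributions are the following.

- We prove a bound on the preconditioned gradient norm for all $\alpha,\epsilon>0$, all $\beta_1,\beta_2\in[0,1)$ and all deterministic local intervals, without bounded gradients or bounded heterogeneity (Theorem 1). To our knowledge, it is the first such linear speedup result for client-specific coordinate-wise rates on non-IID data.
- We derive Euclidean rates, including rates uniform in $\epsilon$ (Corollaries 1 and 2). We also allow polynomially growing intervals, where [1] allows logarithmic growth (Theorem 2).
- We prove a lower bound for every constant base learning rate (Theorem 3). For fixed $\epsilon$, $T\gtrsim N^3K^3$ is necessary and sufficient for linear speedup. For $\epsilon\le T^{-1/2}$ there is no worst-case speedup.

## II. Related work

**Adaptive SGD methods.** AMSGrad is due to Reddi et al. [2]. Its non-convex analysis under bounded gradients telescopes the monotone learning rates [3], and Wang et al. [5] use a related telescoping for AdaGrad with unbounded gradients. We follow Ward et al. [4] in passing from a weighted to a Euclidean norm by Cauchy–Schwarz. Expanding momentum by lags and taking $\beta_2=1-1/n$ for $n$ steps appear in Défossez et al. [6]. Yang et al. [7] show that scalar AMSGrad with $\beta_2=0$ can be arbitrarily slow under unbounded noise.

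**Federated optimization.** Server learning rates are analyzed in [9], [10]. Lower bounds of order $T^{-2/3}$ are known for convex Local SGD [11]. Non-adaptive methods can dispense with bounded heterogeneity [12], [13], and [12] attains $O((NKT)^{-1/2}+T^{-1})$.

The closest adaptive results are listed below, with $\epsilon$ fixed and full participation.

| Work | Conditions | Rate |
|---|---|---|
| FedLALR [1] | bounded gradients | $(NKT)^{-1/2}+NK^3/T$ |
| LoDAdaC [14] | bounded gradients | $(NKT)^{-1/2}+NK/T$ |
| FedLADA [15], FedAdamW [16] | bounded gradients, corrected local steps | $(NKT)^{-1/2}+T^{-1}$ |
| AdaFed [19] | one shared scalar rate, sub-Gaussian noise | $(NKT)^{-1/2}+T^{-1}$, up to logarithms |
| Corollary 2(a) | finite variance, losses bounded below, $\beta_2\ge1-1/(KT)$ | $(NKT)^{-1/2}+T^{-2/3}$ |
| Corollary 2(a), server rate | the same | $(NKT)^{-1/2}+T^{-1}$ |

The last two rows bound $(\mathbb E\|\nabla f\|)^2$ and the others bound $\mathbb E\|\nabla f\|^2$. Under bounded gradients, we obtain our rates for $\mathbb E\|\nabla f\|^2$ as well.

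LoDAdaC is a decentralized method. It already reaches the threshold $N^3K^3$, and its authors leave the bounded-variance case open. AdaFed needs neither knowledge of the smoothness constant nor our Assumption 3. Cheng and Glasgow [18] analyze Local Adam without bounded gradients, but with IID clients, clipping, at least four noise moments and $\beta_2$ near one. Chen et al. [17] use control variates to obtain a heterogeneity-free $O(\sqrt{\log T/T})$ rate for Adam-type clients. They dispense with bounded gradients for normalized and Muon updates.

## III. Methodology

### A. Preliminary

The goal is to minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, where the $f_i$ may be non-convex.

**Notations.** Products, powers and inequalities of vectors are coordinate-wise. A bar or $\operatorname{avg}_i$ denotes the mean over clients, and $\|x\|_w^2=\sum_jw_jx_j^2$. Round $t$ has a deterministic number $K_t\ge1$ of steps. We put
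$$n=\sum_{t<T}K_t,\qquad K=\max_{t<T}K_t,\qquad \kappa=(1-\beta_2)^{-1/2}.$$

### B. FedLALR algorithm

Start from $x_0$, $m_{-1}=0$ and $\hat v_{-1}=\epsilon^2$. In round $t=0,\dots,T-1$, client $i$ sets $x_{t,1,i}=x_t$, $m_{t,0,i}=m_{t-1}$ and $v_{t,0,i}=\hat v_{t,0,i}=\hat v_{t-1}$. For $k=1,\dots,K_t$ it draws a stochastic gradient $g_{t,k,i}$ at $x_{t,k,i}$ and computes
$$
\begin{aligned}
m_{t,k,i}&=\beta_1m_{t,k-1,i}+(1-\beta_1)g_{t,k,i},& v_{t,k,i}&=\beta_2v_{t,k-1,i}+(1-\beta_2)g_{t,k,i}^2,\\
\hat v_{t,k,i}&=\max(\hat v_{t,k-1,i},v_{t,k,i}),& x_{t,k+1,i}&=x_{t,k,i}-\alpha m_{t,k,i}/\sqrt{\hat v_{t,k,i}}.
\end{aligned}
$$
The server then sets
$$x_{t+1}=x_t+\gamma(\bar x_{t,K_t+1}-x_t),\qquad m_t=\operatorname{avg}_im_{t,K_t,i},\qquad \hat v_t=\operatorname{avg}_i\hat v_{t,K_t,i}.$$

**Remark 1.** The choice $\gamma=1$ is exactly the algorithm of [1]. We allow any $\gamma\ge1$ and write $\tilde\alpha=\gamma\alpha$.

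## IV. Convergence Analysis

### A. Assumptions

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$. Put $\Delta=f(x_0)-f^*$.

**Assumption 2 (Bounded variances).** Each stochastic gradient uses a fresh independent sample and is unbiased. Its $j$-th coordinate has variance at most $\sigma_j^2$. Put $\sigma^2=\sum_j\sigma_j^2$.

**Assumption 3 (Growth of dissimilarity).** There are $\zeta_j,H_j\ge0$ such that, for all $x$ and $j$,
$$\operatorname{avg}_i(\nabla_jf_i(x)-\nabla_jf(x))^2\le\zeta_j^2+H_jL(f(x)-f^*).$$
Put $\zeta^2=\sum_j\zeta_j^2$ and $H=\sum_jH_j$.

**Remark 2.** Assumption 3 is automatic when every $f_i$ is bounded below. Indeed, $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$ gives $H_j=2$ and $\zeta_j^2=2L(f^*-\operatorname{avg}_i\inf f_i)$, as in [20], [13]. Under the assumptions of [1], it holds with $H=0$ and $\zeta_j=G_\infty$.

### B. Full clients participation

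**Theorem 1.** There are $c_0\in(0,1]$ and $C$, depending only on $\beta_1$, with the following property. Let Assumptions 1–3 hold, and take any $\lambda\ge\epsilon$ with $(1+H)\tilde\alpha LK\le c_0\lambda$. Put $\Theta_{t+1}=(\hat v_t+\lambda^2-\epsilon^2)^{-1/2}$. Then
$$\frac1n\mathbb E\sum_{t,k}\|\nabla f(\bar x_{t,k})\|^2_{\Theta_{t+1}}+\frac{\mathbb E\max_{t\le T}(f(x_t)-f^*)}{\tilde\alpha n}\le CR,$$
where
$$R=\frac{\Delta}{\tilde\alpha n}+\frac{\tilde\alpha LS}{N}+\frac{\alpha^2L^2\Psi}{\lambda}+\frac{K(\sigma^2+\zeta^2)}{\lambda n}+\frac{\kappa^2d(\lambda^2-\epsilon^2)}{\lambda},$$
$S=\min(\kappa^2d,\sigma^2/\lambda^2)$ and $\Psi=\kappa^2dK^2$.

If $H\tilde\alpha\alpha^2L^3K^2n\le c_0\lambda^3$, in particular if $H=0$, one may instead take $\Psi=(K\sigma^2+K^2\zeta^2)/\lambda^2$.

The parameter $\lambda$ occurs only in the analysis, so the theorem covers every step size.

For the corollaries let $K_t=K$ and $\epsilon\le1$, and put $\epsilon_T=\max(\epsilon,T^{-1/2})$. We use a plain tuning and a server tuning:
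$$
\begin{aligned}
\text{(P)}\quad&\gamma=1,\qquad \alpha K=c\min\{\sqrt{NK/T},\,(\epsilon_T/T)^{1/3}\};\\
\text{(S)}\quad&\tilde\alpha K=c\min\{\sqrt{NK/T},\,\epsilon_T\},\qquad \alpha K=\min\{\tilde\alpha K,\,T^{-1/2}\}.
\end{aligned}
$$
Here $c>0$ is sufficiently small. Both $c$ and the constants in $O(\cdot)$ may depend on $L,\Delta,\sigma,\zeta,H,d,\beta_1$ and on quantities declared fixed, but not on $N,K,T$. Define
$$\mathrm{Err}=\frac1n\sum_{t,k}\mathbb E\|\nabla f(\bar x_{t,k})\|^2,\qquad \mathrm{Err}_1=\Big(\frac1n\sum_{t,k}\mathbb E\|\nabla f(\bar x_{t,k})\|\Big)^2.$$

**Corollary 1 (Linear speedup).** Fix $\beta_2$ and $G_\infty$, and suppose also that $\|g\|_\infty\le G_\infty$. Uniformly in $\epsilon\in(0,1]$,
$$\mathrm{Err}=O\Big(\frac1{\sqrt{NKT}}+\frac1{\epsilon_T^{1/3}T^{2/3}}\Big)\ \text{ under (P)},\qquad \mathrm{Err}=O\Big(\frac1{\sqrt{NKT}}+\frac1{\epsilon_TT}\Big)\ \text{ under (S)}.$$
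In (P) any fixed $c>0$ works, so no problem constant has to be known.

**Corollary 2 (Unbounded gradients).** Let Assumptions 1–3 hold.

(a) Fix $\epsilon$ and let $\beta_2\in[1-1/n,1)$. Then $\mathrm{Err}_1$ is $O((NKT)^{-1/2}+T^{-2/3})$ under (P), and $O((NKT)^{-1/2}+T^{-1})$ under (S).

(b) Fix $\beta_2$, $p\in(2,\infty]$ and $\varsigma$. Suppose every noise coordinate has $L^p$ norm at most $\varsigma$, and for all $x,j$,
$$(\operatorname{avg}_i|\nabla_jf_i(x)-\nabla_jf(x)|^p)^{2/p}\le\varsigma^2(1+f(x)-f^*).$$
Then $\mathrm{Err}_1$ obeys the bounds of Corollary 1 multiplied by $(KT)^{1/p}$, uniformly in $\epsilon$. For $p=\infty$ the left side above is the squared maximum over clients, and there is no loss.

**Remark 3 (Communication complexity).** Fix $N$ and $\epsilon$, and ask for error $u$ with $O(u^{-2})$ gradient evaluations. The bound of [1] needs order $u^{-7/4}$ rounds. Tuning (P) needs $O(u^{-3/2})$ and (S) needs $O(u^{-1})$.

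**Corollary 3 (Restarted momentum and maximum aggregation).** Theorem 1 and Corollary 1 also hold for the two variants in [1], which set $m_{t,0,i}=0$ or $\hat v_t=\max_i\hat v_{t,K_t,i}$.

### C. Adaptive interval

**Theorem 2.** Let Assumptions 1–3 hold, fix $\epsilon$, and let the $K_t$ be arbitrary. Take $\tilde\alpha=c\sqrt{N/n}$, and suppose that either

- $\gamma=1$ and $n\ge N^3K^4$, or
- $\alpha=\min\{\tilde\alpha,(Kn)^{-1/2}\}$ and $n\ge NK^2$.

If $\beta_2\ge1-1/n$, then $\mathrm{Err}_1=O((Nn)^{-1/2})$. If $\|g\|_\infty\le G_\infty$ with $G_\infty$ fixed, then $\mathrm{Err}=O((Nn)^{-1/2})$ for every $\beta_2$.

**Remark 4.** For large $T$, the first case admits $K_t=\lceil(t+1)^u\rceil$ with any $0\le u<1/3$. The second admits any $0\le u<1$.

### D. Lower bound

**Theorem 3.** Let $\gamma=1$, $K_t=K\ge2$, $N$ even, $T\ge1$, $\epsilon\in(0,1]$ and $\alpha>0$. There is a problem satisfying Assumptions 1–3, with $d=2$, $L=1$, $\Delta\le1$ and $\|g\|_\infty\le1$, on which
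$$\mathrm{Err}\ge c'\Big(\frac1{\sqrt{NKT}}+\frac1{T^{2/3}}+\frac1{\epsilon_TT}\Big).$$
The constant $c'>0$ depends only on $\beta_1,\beta_2$.

This matches Corollary 1 for fixed $\epsilon$, and also for $\epsilon\le T^{-1/2}$, where the rate is $\Theta(T^{-1/2})$. Hence no threshold on $T$ can guarantee linear speedup for all $\epsilon$ at once.

## V. Conclusion

Client-specific AMSGrad rates achieve linear speedup without bounded gradients or bounded heterogeneity. Under bounded gradients, the worst-case rate of FedLALR is determined at both ends of the range of $\epsilon$.

Two gaps remain. For $T^{-1/2}\ll\epsilon\ll1$, our upper and lower bounds differ by a factor of at most $O(\epsilon^{-1/3})$. For fixed $\beta_2$ and merely finite variance, our rate is in the preconditioned norm only. The paper is theoretical and reports no experiments.

## Appendix 1: Proof of Theorem 1

Here $\lesssim$ hides constants depending only on $\beta=\beta_1$. Number the local steps $1,\dots,n$. Let $I_t$ be the set of steps of round $t$, and $r_t$ its last element. The expectations $\mathbb E_t$ and $\mathbb E^s$ condition on the history before round $t$ and before step $s$, respectively. Put
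$$\pi_h=(1-\beta)\beta^h,\qquad\rho=\sqrt{\lambda^2-\epsilon^2},\qquad\theta_{r,i}=(\hat v_{r,i}+\rho^2)^{-1/2}.$$

Within a round, $\theta_{r,i}$ is nonincreasing. Together with convexity of $v\mapsto(v+\rho^2)^{-1/2}$, this gives
$$\theta_{r,i}\le\Theta_t\le1/\lambda,\qquad\Theta_{t+1}\le\bar\theta_r\qquad(r\in I_t).\tag{1}$$
Moreover,
$$|g_{r,i}|,\,|m_{r,i}|\le\kappa\sqrt{\hat v_{r,i}},\qquad \frac{m_{r,i}}{\sqrt{\hat v_{r,i}}}=\theta_{r,i}(m_{r,i}+e_{r,i})\ \text{ with }|e_{r,i}|\le\kappa\rho.\tag{2}$$
The bound on $g$ follows from $\hat v\ge(1-\beta_2)g^2$. The inequality $m^2\le\kappa^2\hat v$ is preserved by local steps and by averaging. The bound on $e$ uses $\sqrt{\hat v+\rho^2}-\sqrt{\hat v}\le\rho$. By (2), a local step moves each coordinate by at most $\alpha\kappa$, so all expectations below are finite.

For $s\in I_t$ write $g_{s,i}=a_t+\delta_{t,i}+\ell_{s,i}+\xi_{s,i}$, where $\xi_{s,i}$ is the noise and
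$$a_t=\nabla f(x_t),\qquad\delta_{t,i}=\nabla f_i(x_t)-a_t,\qquad\ell_{s,i}=\nabla f_i(x_{s,i})-\nabla f_i(x_t).$$
Define
$$W=\mathbb E\sum_t\sum_{r\in I_t}\|a_t\|^2_{\bar\theta_r},\qquad X=\frac{L^2}\lambda\mathbb E\sum_t\sum_{r\in I_t}\operatorname{avg}_i\|x_{r,i}-x_t\|^2,\qquad M=\mathbb E\max_{t\le T}(f(x_t)-f^*),$$
$$\hat\zeta^2=\zeta^2+HLM,\qquad\mathcal E=\frac{K(\sigma^2+\hat\zeta^2)+n\kappa^2d\rho^2}\lambda,\qquad\vartheta=\frac{\tilde\alpha LK}\lambda.$$
Assumptions 1 and 3 give
$$\mathbb E\sum_s\operatorname{avg}_i\|\ell_{s,i}\|^2\le\lambda X,\qquad\sum_j\mathbb E\max_t\operatorname{avg}_i\delta_{t,i,j}^2\le\hat\zeta^2.\tag{3}$$

For $s\in I_t$ and $\tau\ge t$, let
$$p_{s,\tau}=\sum_{r\in I_\tau,\,r\ge s}\pi_{r-s}\le1,\qquad P_{t,\tau}=\sum_{s\in I_t}p_{s,\tau}.$$
Pairs with $P_{t,\tau}=0$ are omitted throughout. Define the weights $\omega$ by
$$p_{s,t}\,\omega^t_{s,i}=\sum_{r\in I_t,\,r\ge s}\pi_{r-s}\theta_{r,i},\qquad p_{s,\tau}\,\omega^\tau_{s,i}=\sum_{r\in I_\tau}\pi_{r-s}\bar\theta_r\quad(\tau>t).$$
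The contribution of the gradients of round $t$ to the update of round $\tau$ is
$$U_{t,\tau}=\sum_{s\in I_t}p_{s,\tau}\operatorname{avg}_i(\omega^\tau_{s,i}g_{s,i}).$$

**Lemma 1.** The vector $D_\tau=(x_\tau-x_{\tau+1})/\tilde\alpha$ equals $\sum_{t\le\tau}U_{t,\tau}+J_\tau$, where $|J_\tau|\le\kappa\rho\sum_{r\in I_\tau}\bar\theta_r$. For $s\in I_t$:

(a) $\bar\omega^\tau_s\le\bar\theta_s$ and $\operatorname{avg}_i(\omega^\tau_{s,i}g_{s,i})^2\le\kappa^2$. Also $\omega_i^-\le\omega^\tau_{s,i}\le\Theta_t$, for some $\omega_i^-\ge0$ that do not depend on $s$ and satisfy $\operatorname{avg}_i\omega_i^-\ge\Theta_{\tau+1}$.

(b) $p_{s,t}\omega^t_{s,i}\ge(1-\beta)\theta_{s,i}$.

(c) $\sum_{\tau\ge t}(1+\tau-t)p_{s,\tau}\le1/(1-\beta)$ and $P_{t,t}\le K_t$. For $\tau>t$, $P_{t,\tau}\le\beta^{\tau-t}/(1-\beta)$.

*Proof.* For $r\in I_\tau$,
$$m_{r,i}=\sum_{s\in I_\tau,\,s\le r}\pi_{r-s}g_{s,i}+\sum_{t<\tau}\sum_{s\in I_t}\pi_{r-s}\bar g_s.$$
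Substituting in (2) and summing gives the decomposition.

For (a) with $\tau=t$, use $\omega_i^-:=\theta_{r_t,i}\le\omega^t_{s,i}\le\theta_{s,i}$ together with (1) and (2). For $\tau>t$, the weight is the same for all $i$ and lies in $[\Theta_{\tau+1},\Theta_{t+1}]$. Take $\omega_i^-=\Theta_{\tau+1}$ and use $\operatorname{avg}_ig_{s,i}^2\le\kappa^2\hat v_t\le\kappa^2\Theta_{t+1}^{-2}$.

Part (b) keeps only the term $r=s$. Part (c) follows from $\sum_h(1+h)\pi_h=1/(1-\beta)$ and from $r-s\ge\tau-t+r_t-s$ for $r\in I_\tau$, $\tau>t$. ∎

**Proof of Theorem 1.** Put $\nu_{t,j}^2=\sigma_j^2+\operatorname{avg}_i\delta_{t,i,j}^2$ and
$$Y_{t,\tau}=\mathbb E_t\sum_{s\in I_t}p_{s,\tau}\|a_t\|^2_{\bar\omega_s^\tau},$$
$$B_{t,\tau}=P_{t,\tau}\sum_j\nu_{t,j}^2\,\mathbb E_t(\Theta_t-\Theta_{\tau+1})_j+\frac1\lambda\mathbb E_t\sum_{s\in I_t}p_{s,\tau}\operatorname{avg}_i\|\ell_{s,i}\|^2.$$
The key estimates, proved in Lemma 2 below, are
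$$\langle a_t,\mathbb E_tU_{t,\tau}\rangle\ge\tfrac12Y_{t,\tau}-B_{t,\tau},\tag{4}$$
$$\mathbb E_t\|U_{t,\tau}\|^2\lesssim\min(P_{t,\tau},P_{t,\tau}^2)\frac SN+\frac{P_{t,\tau}}\lambda(Y_{t,\tau}+B_{t,\tau}).\tag{5}$$
By (1), $\sum_t(\Theta_t-\Theta_{t+h+1})\le(h+1)/\lambda$ on every sample path. Hence Lemma 1 and (3) give
$$\mathbb E\sum_{t\le\tau}(1+\tau-t)B_{t,\tau}\lesssim\mathcal E+X,\qquad\mathbb E\sum_{t\le\tau}(1+\tau-t)Y_{t,\tau}\lesssim W\lesssim\mathbb E\sum_tY_{t,t}.\tag{6}$$

Smoothness gives $f(x_{\tau+1})\le f(x_\tau)-\tilde\alpha\langle a_\tau,D_\tau\rangle+\frac12L\tilde\alpha^2\|D_\tau\|^2$. Summing and using (4), for every $T'\le T$ we have
$$\frac{f(x_{T'})-f^*}{\tilde\alpha}+\frac12\sum_{t<T'}Y_{t,t}\le\frac\Delta{\tilde\alpha}+\sum_{t\le\tau<T}B_{t,\tau}+A_1+A_2+A_3+A_4,\tag{7}$$
where
$$
\begin{aligned}
A_1&=\max_{T''\le T}\Big|\sum_{t\le\tau<T''}\langle a_t,U_{t,\tau}-\mathbb E_tU_{t,\tau}\rangle\Big|,&A_2&=\sum_{t<\tau<T}|\langle a_\tau-a_t,U_{t,\tau}\rangle|,\\
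A_3&=\frac{\tilde\alpha L}2\sum_{\tau<T}\|D_\tau\|^2,&A_4&=\sum_{\tau<T}|\langle a_\tau,J_\tau\rangle|.
\end{aligned}
$$
Let $\Gamma=nS/N+K(W+\mathcal E+X)/\lambda$. Subsection A shows that
$$\mathbb EA_1\lesssim\sqrt{LM\Gamma},\qquad\mathbb E(A_2+A_3)\lesssim\tilde\alpha L\Gamma,\qquad\mathbb EA_4\le\sqrt{W\mathcal E}.\tag{8}$$

The right side of (7) does not depend on $T'$. Use (7) once with $T'=T$ and once with the $T'$ maximizing $f(x_{T'})$, and take expectations. By (6), (8), Young's inequality and $\vartheta\le c_0\le1$,
$$M/\tilde\alpha+W+X\lesssim\Delta/\tilde\alpha+n\tilde\alpha LS/N+\mathcal E+X+c_0W.$$
We have $\mathcal E\le nR+H\vartheta M/\tilde\alpha\le nR+c_0M/\tilde\alpha$. Bound $X$ on the right by the part of Lemma 3 that corresponds to the chosen $\Psi$. For the second choice, the extra hypothesis bounds the term $n\alpha^2L^2K^2\cdot HLM/\lambda^3$ by $c_0M/\tilde\alpha$. In both cases
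$$M/\tilde\alpha+W+X\lesssim nR+c_0(M/\tilde\alpha+W+X),$$
with a constant independent of $c_0$. For small $c_0$ this yields
$$M/\tilde\alpha+W+X\lesssim nR.\tag{9}$$
Finally, smoothness and (1) give $\mathbb E\sum_{t,k}\|\nabla f(\bar x_{t,k})\|^2_{\Theta_{t+1}}\le2W+2X$. ∎

### A. Bounding $A_1,A_2,A_3,A_4$

By (5), (6) and Lemma 1(c),
$$\sum_t\mathbb E\|U_{t,t}\|^2+\sum_{t<\tau}\frac{\tau-t}{P_{t,\tau}}\mathbb E\|U_{t,\tau}\|^2\lesssim\Gamma.\tag{10}$$

*Bounding $A_1$.* Davis's inequality [21] states that martingale differences $\mu_k$ satisfy $\mathbb E\max_l|\sum_{k\le l}\mu_k|\le C\,\mathbb E(\sum_k\mu_k^2)^{1/2}$, with $C$ universal.

Fix the lag $h=\tau-t$ and the residue of $t$ modulo $h+1$. The corresponding terms of $A_1$ are martingale differences, because $U_{t,t+h}$ is known before round $t+h+1$. Apply Davis's inequality, then $\|a_t\|^2\le2L(f(x_t)-f^*)$ and Cauchy–Schwarz. Summing over residues and lags gives
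$$\mathbb EA_1\lesssim\sqrt{LM}\sum_{h\ge0}\Big((h+1)\sum_t\mathbb E\|U_{t,t+h}\|^2\Big)^{1/2}\lesssim\sqrt{LM\Gamma}\sum_{h\ge0}\beta^{h/2}.$$
The last step uses (10) and Lemma 1(c).

*Bounding $A_2$ and $A_3$.* Since $\sum_{t<\tau}P_{t,\tau}\lesssim1$ for each $\tau$,
$$\|D_\tau\|^2\lesssim\|U_{\tau,\tau}\|^2+\sum_{t<\tau}\|U_{t,\tau}\|^2/P_{t,\tau}+\|J_\tau\|^2.$$
Also $\sum_\tau\|J_\tau\|^2\le K\mathcal E/\lambda$. Thus $\sum_\tau\mathbb E\|D_\tau\|^2\lesssim\Gamma$, which bounds $A_3$.

Next, $\|a_\tau-a_t\|\le\tilde\alpha L\sum_{q=t}^{\tau-1}\|D_q\|$, so
$$A_2\le\frac{\tilde\alpha L}2\sum_{t\le q<\tau}\big(P_{t,\tau}\|D_q\|^2+\|U_{t,\tau}\|^2/P_{t,\tau}\big).$$
For each $q$, the coefficient of $\|D_q\|^2$ in this sum is at most $\sum_hh\beta^h/(1-\beta)\lesssim1$. Now apply (10).

*Bounding $A_4$.* We have $A_4\le\kappa\rho\sum_\tau\sum_{r\in I_\tau}\sum_j\bar\theta_{r,j}|a_{\tau,j}|$. Cauchy–Schwarz gives $\mathbb EA_4\le(W\,n\kappa^2d\rho^2/\lambda)^{1/2}$. This proves (8).

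### B. Technical lemmas

**Lemma 2.** Inequalities (4) and (5) hold.

*Proof.* Fix $t,\tau$ and one coordinate, and drop these indices. Thus $\Theta=\Theta_{t,j}$, $\sigma=\sigma_j$ and $\mathbb E=\mathbb E_t$. For an array $y$ let
$$\langle y\rangle=\frac1{PN}\sum_{s\in I_t}\sum_ip_sy_{s,i},$$
so that $U=P\langle\omega g\rangle$. Put
$$w=\mathbb E\langle\omega\rangle,\qquad b=1-\frac{\Theta_{\tau+1}}\Theta,\qquad B_0=\Theta(\nu^2\mathbb Eb+\mathbb E\langle\ell^2\rangle),\qquad q=\frac{\sum_sp_s^2}{P^2}\le\min(1,1/P).$$
It suffices to prove
$$a\,\mathbb E\langle\omega g\rangle\ge\tfrac12wa^2-B_0,\qquad\mathbb E\langle\omega g\rangle^2\lesssim\frac qN\min(\kappa^2,\Theta^2\sigma^2)+\Theta(wa^2+B_0).\tag{11}$$
Indeed, multiply these by $P$ and $P^2$, use $\Theta\le1/\lambda$, and sum over coordinates. We will use $\langle\delta\rangle=0$ and, from Lemma 1(a),
$$\langle(\Theta-\omega)^2\rangle\le\Theta\langle\Theta-\omega\rangle\le\Theta^2b.$$

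*The mean.* Since $0\le\omega\le\Theta$, we have $\mathbb E\langle(\omega-w)^2\rangle\le w(\Theta-w)\le w\Theta\,\mathbb Eb$. The first step is the Bhatia–Davis bound [22]. Also $\mathbb E\langle\delta+\xi\rangle=0$ and $\mathbb E\langle(\delta+\xi)^2\rangle\le\nu^2$. By Cauchy–Schwarz,
$$|\mathbb E\langle\omega g\rangle-wa|\le|\mathbb E\langle(\omega-w)(\delta+\xi)\rangle|+|\mathbb E\langle\omega\ell\rangle|\le\sqrt{2wB_0}.$$
Young's inequality gives the first part of (11).

*The second moment when $\Theta\sigma\le\kappa$.* Write
$$\langle\omega g\rangle=a\langle\omega\rangle+\langle\omega\ell\rangle-\langle(\Theta-\omega)\delta\rangle+\Theta\langle\xi\rangle-\langle(\Theta-\omega)\xi\rangle.$$
The first four terms have second moments at most $\Theta wa^2$, $\Theta B_0$, $\Theta B_0$ and $\Theta^2\sigma^2q/N$. For the fifth, put
$$b_i=1-\omega_i^-/\Theta,\qquad Z_i=\frac1P\sum_sp_s(|\xi_{s,i}|-\mathbb E^s|\xi_{s,i}|).$$
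Then $\operatorname{avg}_ib_i\le b$ and $|\langle(\Theta-\omega)\xi\rangle|\le\Theta\operatorname{avg}_ib_i(\sigma+|Z_i|)$. Clients do not interact during round $t$, so the $Z_i$ are conditionally independent. They satisfy $\mathbb EZ_i^2\le q\sigma^2$. By Lemma 4, the fifth term has second moment $\lesssim\Theta^2\sigma^2(q/N+\mathbb Eb)$, as required.

*The second moment when $\Theta\sigma>\kappa$.* Note that
$$\Theta\min(a^2,\sigma^2)\le wa^2+(\Theta-w)\sigma^2\le wa^2+B_0.\tag{12}$$
If $|a|\ge\sigma$, Lemma 1(a) gives $\langle\omega g\rangle^2\le\kappa^2<\Theta^2\sigma^2$, and (12) finishes the proof.

Let $|a|<\sigma$. Define $\phi_{s,i}=\min(\Theta,\kappa/|g_{s,i}|)$, which is known after step $s$. By (2), $\phi_{s,i}\ge\theta_{s,i}$, so $\langle(\Theta-\phi)^2\rangle\le\Theta^2b$. Both $\langle\omega^2g^2\rangle$ and $\langle\phi^2g^2\rangle$ are at most $\kappa^2$. The identity $\Theta(\omega-\phi)=\omega(\Theta-\phi)-\phi(\Theta-\omega)$ and Cauchy–Schwarz therefore give
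$$\langle(\omega-\phi)g\rangle^2\le4\kappa^2b\le4\Theta^2\sigma^2b.$$
By orthogonality, $\mathbb E\langle\phi g-\mathbb E^s[\phi g]\rangle^2\le\kappa^2q/N$. What remains is
$$\langle\mathbb E^s[\phi g]\rangle=a\langle\mathbb E^s\phi\rangle+\langle\ell\,\mathbb E^s\phi\rangle-\langle\mathbb E^s[(\Theta-\phi)(\delta+\xi)]\rangle.$$
These three terms have second moments at most $\Theta^2a^2$, $\Theta^2\mathbb E\langle\ell^2\rangle$ and $\Theta^2\nu^2\mathbb Eb$. Together with (12), this proves (11). ∎

**Lemma 3 (Client drift).** We have $X\le n\alpha^2L^2\kappa^2dK^2/\lambda$, and also
$$X\lesssim\vartheta^2(W+X+\mathcal E)+n\alpha^2L^2(K\sigma^2+K^2\hat\zeta^2)/\lambda^3.$$

*Proof.* The first bound follows from (2). For the second, fix $r\in I_t$, a client and a coordinate. Expanding the momentum gives
$$\frac{|x_t-x_{r,i}|}\alpha\le\Big|\sum_{s\in I_t,\,s<r}p'_s\omega'_sg_{s,i}\Big|+\frac{\Theta_t|m_{t-1}|}{1-\beta}+\frac{K\kappa\rho}\lambda,\tag{13}$$
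where $p'_s=1-\beta^{r-s}$ and $\theta_{r_t,i}\le\omega'_s\le\theta_{s,i}$. Call the *total* of a term its expected square, averaged over clients and summed over all steps and coordinates.

The last term of (13) has total at most $K^2\mathcal E/\lambda$. In the first term, the parts $a$, $\ell$ and $\delta$ of $g$ have totals at most $K^2W/\lambda$, $K^2X/\lambda$ and $nK^2\hat\zeta^2/\lambda^2$, by Cauchy–Schwarz and (3). The noise part is at most
$$\Theta_t\Big|\sum_sp'_s\xi_{s,i}\Big|+\Theta_t\Big|\sum_s(|\xi_{s,i}|-\mathbb E^s|\xi_{s,i}|)\Big|+K\sigma_j(\Theta_t-\theta_{r_t,i}).$$
The two martingale sums each have total at most $nK\sigma^2/\lambda^2$. Since $\operatorname{avg}_i(\Theta_t-\theta_{r_t,i})^2\le(\Theta_t-\Theta_{t+1})/\lambda$, the third summand has total at most $K^3\sigma^2/\lambda^2\le K^2\mathcal E/\lambda$.

For the middle term of (13), which vanishes when $t=0$, write $m_{t-1}=\sum_{s\le r_{t-1}}\pi_{r_{t-1}-s}\bar g_s$. Apply Jensen's inequality, $\bar\delta=0$, $\Theta_t\le\bar\theta_s$, and $\sum_{t:\,r_{t-1}\ge s}\pi_{r_{t-1}-s}\le1$. Its total is $\lesssim K(W+X)/\lambda+n\sigma^2/\lambda^2$.

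Add the totals, multiply by $\alpha^2L^2/\lambda$, and use $\alpha\le\tilde\alpha$. ∎

**Lemma 4.** Let $Z_1,\dots,Z_N$ be independent with $\mathbb EZ_i^2\le z^2$. Let $b_i\in[0,1]$ be random variables, depending on the $Z_i$ in any way. Then
$$\mathbb E(\operatorname{avg}_ib_i|Z_i|)^2\le4z^2(1/N+\mathbb E\bar b).$$

*Proof.* Define
$$F=\max_{u\in[0,1]^N}\big(\operatorname{avg}_iu_i|Z_i|-z\sqrt{2\bar u}\big)\ge0.$$
By Cauchy–Schwarz, $F=0$ whenever $\operatorname{avg}_iZ_i^2\le2z^2$. This event has probability at least $1/2$. Hence $(\mathbb EF)^2\le\frac12\mathbb EF^2$, that is, $\mathbb EF^2\le2\operatorname{Var}F$.

The Efron–Stein inequality [23] states that $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$, where $F^{(i)}$ uses an independent copy of $Z_i$. Since $F$ is $1/N$-Lipschitz in each $Z_i$, we get $\operatorname{Var}F\le z^2/N$. Now square $\operatorname{avg}_ib_i|Z_i|\le F+z\sqrt{2\bar b}$ and take expectations. ∎

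## Appendix 2: Proof of Corollaries 1–3

**Corollary 1.** Take $\lambda=\epsilon_T$ and the first choice of $\Psi$. Since $1/T\le\epsilon_T^2$, both tunings satisfy $\tilde\alpha K\le c\epsilon_T$, so Theorem 1 applies for small $c$. The last term of $R$ vanishes unless $\epsilon_T=T^{-1/2}$. Hence
$$R=O\Big(\frac1{\tilde\alpha n}+\frac{\tilde\alpha}N+\frac{\alpha^2K^2}{\epsilon_T}+\frac1{\epsilon_TT}\Big).\tag{14}$$
Substituting (P) or (S) gives the stated rates for $R$. It also gives $\tilde\alpha nR=O(1)$, so $M=O(1)$. Up to here we have not used bounded gradients. With them, $\Theta_t\ge(G_\infty^2+\lambda^2)^{-1/2}$, and so $\mathrm{Err}=O(R)$.

For an arbitrary $c$ in (P), put $C'=\max\{1,c(1+H)L/c_0\}$. If $C'(\epsilon_T/T)^{1/3}\le\epsilon_T$, then $\lambda=\epsilon_T$ is still admissible. Otherwise $\epsilon_T=O(T^{-1/2})$, and $\lambda=C'\epsilon_T$ is admissible and again gives (14). ∎

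**Corollary 2.** Let $V=\max_j\Theta_{T,j}^{-1}$. By Theorem 1 and Cauchy–Schwarz, $\mathrm{Err}_1\le CR\,\mathbb EV$. It remains to bound $V$.

Fix a coordinate and $y\ge0$. A local step raises $(\hat v-y)_+$ by at most $(1-\beta_2)(g^2-y)_+$, because $v\le\hat v$. By convexity, synchronization does not raise its client average. So, on every path and for every $y\ge0$,
$$\hat v_{T-1}\le\epsilon^2+y+(1-\beta_2)\sum_r\operatorname{avg}_i(g_{r,i}^2-y)_+.$$
For an array $z$ put $[z]_p=((1-\beta_2)\sum_r\operatorname{avg}_i|z_{r,i}|^p)^{2/p}$ and $[z]_\infty=\max_{r,i}z_{r,i}^2$. For $p\ge2$, the inequality $(z^2-y)_+\le|z|^py^{1-p/2}$ shows that
$$(1-\beta_2)\sum_r\operatorname{avg}_i(z_{r,i}^2-[z]_p)_+\le[z]_p.$$
Use $g^2\le4(a^2+\delta^2+\xi^2+\ell^2)$ and take $y=4([a]_\infty+[\delta]_p+[\xi]_p+[\ell]_{p'})$. For any $p,p'\in[2,\infty]$ we obtain
$$\hat v_{T-1}\le\epsilon^2+8([a]_\infty+[\delta]_p+[\xi]_p+[\ell]_{p'}).\tag{15}$$
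In all cases $\mathbb E[a]_\infty\le2LM$.

(a) Take $\lambda=\epsilon$, $S\le\sigma^2/\epsilon^2$ and the second $\Psi$. Both tunings have $\tilde\alpha K\le c$ and $\tilde\alpha\alpha^2K^2n\le c$, so Theorem 1 applies for small $c$. The bound (14) then holds with constants depending on $\epsilon$ but not on $\beta_2$. By (9), $M=O(1)$ and $X=O(n)$. Take $p=p'=2$ in (15). Then $(1-\beta_2)n\le1$, (3) and Assumption 2 give $\mathbb EV^2=O(1)$.

(b) Use (14) and $M=O(1)$ as in Corollary 1, and take $p'=\infty$. We have $[\ell]_\infty\le d(L\alpha\kappa K)^2=O(1)$. The moment hypotheses and Jensen's inequality give $\mathbb E([\delta]_p+[\xi]_p)\le n^{2/p}\varsigma^2(2+M)$. Hence $\mathbb EV=O(n^{1/p})$. ∎

**Corollary 3.** Restarting deletes every $U_{t,\tau}$ with $\tau>t$ and the middle term of (13), and changes nothing else. For maximum aggregation, Appendix 1 uses the server rule for $\hat v$ only through $\hat v_t\ge\operatorname{avg}_i\hat v_{t,K_t,i}$. The bound $\hat v_t\le\max(\epsilon^2,G_\infty^2)$ used in Corollary 1 also remains true. ∎

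## Appendix 3: Proof of Theorem 2

In both cases, for $c\le1$, direct substitution gives
$$\tilde\alpha K\le c,\qquad\tilde\alpha\alpha^2K^2n\le c,\qquad\alpha^2K^2\le(Nn)^{-1/2},\qquad K/n\le(Nn)^{-1/2}.$$
For small $c$, Theorem 1 therefore applies with $\lambda=\epsilon$ and the second $\Psi$. It gives $R=O((Nn)^{-1/2})$ uniformly in $\beta_2$. By (9), $M=O(1)$ and $X=O(n)$. The passage to $\mathrm{Err}$ or $\mathrm{Err}_1$ is the one in Appendix 2, which does not use equal intervals. ∎

## Appendix 4: Proof of Theorem 3

Constants here depend only on $\beta=\beta_1$ and $\kappa$. Put $u=\alpha K$. We construct problems with the following errors.

1. $\mathrm{Err}\gtrsim\min(1,u)^2$, for every $\alpha$.
2. $\mathrm{Err}\gtrsim\min(1,1/(uT))$, if $u\le1/(8\kappa)$.
3. $\mathrm{Err}\gtrsim u$, if $C_1\epsilon\le u\le1/(8\kappa)$.
4. $\mathrm{Err}\gtrsim u/(NK)$, if $1/T\le u\le1/(8\kappa)$.

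These imply the theorem. If $u>1/(8\kappa)$ or $uT<1$, the worst error is $\gtrsim1$. Otherwise it is
$$\gtrsim\frac1{uT}+u^2+\frac u{NK}\gtrsim T^{-2/3}+(NKT)^{-1/2}.$$
It is then also $\gtrsim1/(\epsilon T)$ if $u<C_1\epsilon$, and $\gtrsim1/(uT)+u\ge T^{-1/2}$ if not. Either bound is at least $1/(\epsilon_TT)$.

Write points as $(z,y)$ and start at the origin. Only Problem 4 has noise. The rates $\eta=\hat v^{-1/2}$ are at least $1$, because $\epsilon\le1$ and $\|g\|_\infty\le1$.

**Truncation.** Suppose $F_\pm$ are $\frac14$-smooth with $\|\nabla F_\pm\|_\infty\le\frac34$, and their mean $F$ has $F(0)=0$ and $\|\nabla F\|\le\frac14$. Let $\chi$ be the $C^1$ function that vanishes on $[-\frac12,\infty)$ and has $\chi'(v)=\max(-1,v+\frac12)$ for $v<-\frac12$. Give half of the clients $f_+=F_++\chi(F)$ and the others $f_-=F_-+\chi(F)$.

These functions are $1$-smooth, their gradient coordinates are bounded by $1$, and $f=F+\chi(F)\ge-1$. Moreover $\nabla f_\pm=\nabla F_\pm$ wherever $F\ge-\frac12$.

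**Problem 1: client drift.** First let $\alpha\ge8/(1-\beta)$. If every client always receives the gradient $\frac12$ in the $y$ coordinate, the iterates $y_r$ decrease by at least $4$ per step. The function $\psi(y)=\frac y2(1-\frac{|y|}2)_+^2$ is $1$-smooth, is supported in $[-2,2]$, and has $|\psi|,|\psi'|\le1$ and $\psi'(0)=\frac12$. So $f_i=\sum_r\psi(y-y_r)$ realizes this trajectory, and $\mathrm{Err}=\frac14$.

Now let $\alpha<8/(1-\beta)$, and put $K'=\min(K,\lceil1/\alpha\rceil+1)$. Since $\alpha K'\le1+2\alpha$, there is a constant $\varrho\ge1$ with $\varrho>\alpha\kappa(2K'+1/(1-\beta))$. For a slope $0<s\le1/(4\varrho)$ chosen below, truncate
$$F_\pm=sy\pm\Big(\frac z2+\frac18\tanh z\,\tanh\frac y\varrho\Big).$$
By symmetry, the two groups have opposite $z$, equal $y$ and equal $\hat v$. Each round starts with $z=0$ and zero momentum in $z$. Since $\partial_zf_+\ge\frac38$, at local step $k$ we have $z_+\le-\frac38(1-\beta)\alpha(k-1)$.

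The common $y$-gradient $g_r$ is therefore always at most $s$. When $|y_r|\le\varrho$, it satisfies
$$g_r\le s-c_1\min(1,\alpha(k-1))\tag{16}$$
for a constant $0<c_1\le1/\varrho$. By concavity, $\sum_{k\le K'}\min(1,\alpha(k-1))\ge\frac{K'}4\min(1,u)$. Choose $s=\frac{c_1}4\min(1,u)$. The right sides of (16) then have a nonpositive sum over $k\le K'$ and are negative for $k>K'$. Their sum over any consecutive steps is thus at most $2K's$, since only two incomplete rounds can contribute positively.

Suppose $y$ first falls below $-\varrho$ at index $r''+1$, and let $r'\le r''$ be the last index with $y_{r'}\ge0$. Steps have length at most $\alpha\kappa\le\varrho$, so $|y_r|\le\varrho$ on $[r',r'']$. Set $g_r=0$ for $r\le0$. For $l\in[r',r'']$,
$$\sum_{r=r'}^lm_r=\sum_h\pi_h\sum_{r=r'}^lg_{r-h}\le\sum_h\pi_h(h+2K')s\le\Big(2K'+\frac1{1-\beta}\Big)s.$$
The $y$-rates $\eta_r$ are nonincreasing, and they are at most $\kappa/s$ because $g_1=s$. Abel summation gives $y_{r'}-y_{r''+1}<\varrho$, a contradiction. Thus $y_r\ge-\varrho$ throughout, and $\mathrm{Err}=s^2$.

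**Problem 2: slow progress.** Truncate $F_\pm=(s\pm\frac12)z$, with $0<s\le\frac14$. While the gradients are $s\pm\frac12$, we have $\eta_+\le\eta_-\le4\kappa$ and $m_+\ge m_-$, because both groups start each round from the same state. Also $0\le\bar m\le s$. Hence
$$\operatorname{avg}_i(\eta_im_i)\le\bar\eta\,\bar m\le4\kappa s.\tag{17}$$
Take $s=\min(\frac14,(16\kappa uT)^{-1/2})$. By induction, every query satisfies $F\ge-4\kappa s^2uT-s\kappa u\ge-\frac12$. The truncation is never active, so $\mathrm{Err}=s^2$.

**Problem 3: small $\epsilon$.** Here the $y$ coordinate climbs a staircase, which cancels the descent in $z$. Put
$$c_2=(1-\beta)^4/128,\qquad C_1=1/(2c_2),\qquad s^2=c_2u/(8\kappa).$$
First run the algorithm with the prescribed gradients $(s+\frac12,-\epsilon)$ for the plus group and $(s-\frac12,0)$ for the minus group.

In the $y$ coordinate, $\hat v=\epsilon^2$ throughout, and the mean moves by $\alpha(1-\beta^r)/2$ at step $r$. The server increments $d_t=y_{t+1}-y_t$ therefore lie in $[(1-\beta)u/2,\,u/2]$. At local step $k$, a minus client moves by $\alpha\beta^k(1-\beta^{tK})/2$, which is at most $\beta$ times the mean move. So its queries in round $t$ lie in $[y_t,\,y_t+\beta d_t]$.

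Let $Q(0)=0$, and let $Q'(y)$ be one quarter of the distance from $y$ to the complement of $\bigcup_t(y_t+\beta d_t,\,y_{t+1})$. Then $Q$ is $\frac14$-smooth, $0\le Q'\le u/16$, and $Q'$ vanishes at every query of a minus client. Moreover
$$Q(y_{t+1})-Q(y_t)=\frac{(1-\beta)^2d_t^2}{16}\ge2c_2u^2.$$
The functions
$$F_+=(s+\tfrac12)z-\epsilon y,\qquad F_-=(s-\tfrac12)z+Q(y)$$
produce the prescribed gradients and meet the conditions for truncation. By (17), each round changes $F$ by at least
$$-4\kappa s^2u+c_2u^2-\epsilon u/4\ge0.$$
So $F\ge0$ at all server iterates. All queries and their means lie within $\sqrt2\kappa u$ of a server iterate, so the truncation is inactive there. Thus $\mathrm{Err}\ge s^2\gtrsim u$.

**Problem 4: noise.** All clients have the same function of $z$, with $f'(z)=\max(-\frac12,\min(z,\frac12))$. The oracle returns $\pm1$ with mean $f'(z)$, so its variance is at least $\frac34$. Since $g^2=1$, the rates $\eta_r\in[1,\kappa]$ are deterministic and common to all clients.

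Put $\mu_r=\operatorname{avg}_if'(z_{r,i})$. All clients are within $2\kappa u\le\frac14$ of $\bar z_r$. Considering $|\bar z_r|\le\frac14$ and $|\bar z_r|>\frac14$ separately gives $|\mu_r|\le2|f'(\bar z_r)|$.

Let $w=\lfloor1/(8\kappa\alpha)\rfloor$, so that $2\le w\le n/8$. For $r\le n-w$,
$$\bar z_r-\bar z_{r+w}=\alpha\sum_lc_{r,l}(\mu_l+\bar\xi_l),\qquad c_{r,l}=\sum_{q=\max(r,l)}^{r+w-1}\eta_q\pi_{q-l}.$$
The row and column sums of $(c_{r,l})$ are at most $\kappa w$, and $c_{r,l}\ge1-\beta$ for $r\le l<r+w$. Orthogonality of the $\bar\xi_l$ and Cauchy–Schwarz give
$$\frac{3\alpha^2(1-\beta)^2w}{4N}\le2\mathbb E(\bar z_r-\bar z_{r+w})^2+2\alpha^2\kappa w\sum_lc_{r,l}\mathbb E\mu_l^2.$$
Since $|\bar z_r-\bar z_{r+w}|\le\frac18$, this difference is also at most $|f'(\bar z_r)|+|f'(\bar z_{r+w})|$. Summed over $r\le n-w$, the right side is therefore at most $9n\,\mathrm{Err}$. Hence $\mathrm{Err}\gtrsim\alpha^2w/N\gtrsim u/(NK)$. ∎
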